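\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sgn}{sgn}

\title{Optimal Score-Based Equilibrium Learning in\\ Hypomonotone Games with Imperfect Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score-based learning in multi-player games faces a trade-off: regularization makes the policy converge, but it also moves the limit away from Nash equilibrium. Consider a $\mu$-hypomonotone imperfect information game with $k$ actions and discounted horizon $\Gamma$. Lu, Zhu and Zhao showed that their dynamic, IESL, can bring the deviation from equilibrium down to essentially $\mu\Gamma\log k$ if the utilities are concave. We determine the exact trade-off. With a different choice map and no concavity assumption, the instantaneous policy converges exponentially fast, and the bound on its deviation can be made arbitrarily close to $\frac14(1-\frac1k)\mu\Gamma$. No choice map that guarantees convergence does better, for any number of actions, horizon or discount factor. The barrier is also computational. In $\mu$-hypomonotone polymatrix games with two actions, the dynamic achieves every deviation above $\mu/8$ in polynomial time, and achieving any deviation below $\mu/8$ is PPAD-hard. For well-supported equilibria the threshold is exactly $\mu$, for every $k$. Finally, IESL itself, at temperature $\epsilon$, converges in all $\mu$-hypomonotone games if and only if $\mu\le2\epsilon$. Beyond this point its rest points are PPAD-hard to approximate.
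\end{abstract}

\section{Introduction}

\subsection{Background}

Equilibrium learning with imperfect information is best understood in two-player zero-sum games. There, counterfactual regret minimization \cite{cfr} makes the average policy converge, and regularized methods obtain guarantees for the iterates themselves (see \cite{perolat,mmd,qfr,kalogiannis}). With many players and general rewards, finding an approximate Nash equilibrium is PPAD-hard even at constant accuracy \cite{rubinstein}. A guarantee must therefore depend on some parameter of the game.

Hypomonotonicity is one such parameter. A game is $\mu$-hypomonotone if it fails to be monotone by at most a quadratic term with coefficient $\mu$. Gao and Pavel \cite{gp1} proved that exponentially discounted scores converge in hypomonotone normal-form games under sufficient entropy regularization. They later extended this to strongly convex penalties in concave games \cite{gp2}.

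\subsection{Recent Works}

Lu, Zhu and Zhao \cite{iesl} carried this approach to multi-player games with imperfect information, through \textit{imperfect-information exponential-decay score-based learning} (IESL). Let $k$ be the number of actions and let $\Gamma=\sum_{t<T}\gamma^t$. Their Theorem 3 gives convergence at temperature $\epsilon$ under local hypomonotonicity with $\mu<\epsilon$. Their Theorem 2 bounds the deviation of the limit by $\epsilon\Gamma\log k$ when the utilities are concave. Their later method DRDA \cite{drda} regularizes with a divergence. Each of its rounds converges at a linear rate under hypomonotonicity, and the limit has bounded deviation when the rest point is unique. Conditions on the temperature for logit learning in other models appear in \cite{hussain,wang}.

Choice maps have also been studied in their own right. A quadratic penalty produces sparsemax \cite{sparsemax}, whose loss in single-agent control stays bounded as $k$ grows \cite{lee}. Epasto et al.\ \cite{epasto} compare the accuracy of choice maps with their Lipschitz constants. The Lipschitz constant $1/2$ of softmax is recorded in \cite{nair}.

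On the side of complexity, the Pure-Circuit problem of Deligkas et al.\ \cite{pure} yields explicit inapproximability constants for polymatrix games, measured against the range of the rewards (see also \cite{kanellopoulos}). Rescaling such instances gives hardness at some multiple of $\mu$, but does not identify the critical multiple. Hajiaghayi and Mahdavi \cite{cournot} obtain sharp complexity thresholds for network Cournot competition, by a reduction that uses relay chains.

\subsection{Motivations \& Contributions}

The authors of \cite{iesl} observed a trade-off between convergence and the quality of the limit. Their results leave open how much of the loss is due to the analysis, how much to softmax, and how much to the game. We separate these three sources (Table \ref{tab}).

\begin{itemize}
\item We add a quadratic term to the penalty of IESL. The deviation bound falls from $\mu\Gamma\log k$ to $\frac14(1-\frac1k)\mu\Gamma$, up to an arbitrarily small error. Concavity is not needed, and convergence is exponential (\textbf{Theorems \ref{thm:dev} and \ref{thm:conv}}).

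\item We show that this constant is optimal among all choice maps, for every $k$, $T$ and $\gamma$. We also find the exact convergence condition and the exact worst-case deviation of the original IESL (\textbf{Theorem \ref{thm:maps}}).

\item We show that, for two actions, no polynomial-time algorithm improves the constant unless PPAD is solvable in polynomial time. Matching computational thresholds hold for every $k$ for well-supported equilibria and for the rest points of IESL (\textbf{Theorem \ref{thm:hard}}).
\end{itemize}

The convergence proof follows the Fenchel-coupling method of \cite{ms,gp2,iesl}, and we claim no novelty for that method. What is new is the optimal constant and the two lower bounds that match it. The main technical step is a game that amplifies an arbitrarily small improvement over the dynamic into a logic gate, without increasing $\mu$.

\begin{table}[h]
\centering
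\caption{Infimum of the guaranteed deviation in $\mu$-hypomonotone games, divided by $\mu\Gamma$. The constant $\omega_k=(1-o(1))\log k$ is defined in (\ref{eq:const}).}
\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
Method & Concavity assumed & Convergence condition & Deviation\\
\midrule
IESL, analysis of \cite{iesl} & yes & $\mu<\epsilon$ & $\log k$\\
IESL, exact analysis & no & $\mu\le2\epsilon$ & $\omega_k/2$\\
Mixed penalty (Section 3) & no & $\mu\le\alpha+2\epsilon$ & $\frac14(1-\frac1k)$\\
\midrule
Any convergent choice map & & & $\ge\frac14(1-\frac1k)$\\
Any efficient algorithm, $T=1$ & & & $\ge\frac18$ (PPAD-hard below)\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Game Description \& Useful Notations}

We work in the model of \cite{iesl}.

\begin{definition}
A game has $n$ players, finite sets of states and observations, an action set $A$ with $|A|=k\ge2$, a horizon $T$ and a discount factor $\gamma\in(0,1]$. The initial state and private observations are random. At each step $t<T$ the players act simultaneously. The state and the joint action then determine the law of the next state, the next private observations and the rewards $r^i_{t+1}$.
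\end{definition}

A history $h_t$ lists all states, observations and actions that precede the move at step $t$. An information set $x$ of player $i$ consists of the histories that share a given sequence of $i$'s own observations and actions. A joint policy $\pi=(\pi^i)_i$ assigns a distribution $\pi(x)\in\Delta(A)$ to every information set of every player. We discard histories that have probability zero under all policies.

The value of a history is $V^i_\pi(h_t)=\mathbb E[\sum_{s=t}^{T-1}\gamma^{s-t}r^i_{s+1}\mid h_t,\pi]$. The action value $Q^i_\pi(h_t,a)$ is the same expectation when $i$ plays $a$ at step $t$. The utility is $u^i(\pi)=\mathbb E[V^i_\pi(h_0)]$. For a full-support policy, the local advantage at an information set $x$ of player $i$ is
\begin{align}
w(\pi)(x,a)=\sum_{h\in x}\Pr(h\mid x,\pi)\big(Q^i_\pi(h,a)-V^i_\pi(h)\big).
\end{align}
It is bounded, it is smooth in $\pi$, and it satisfies $\pi(x)\cdot w(\pi)(x)=0$.

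We write $\cdot$ and $|\cdot|_p$ for the ordinary dot product and $\ell_p$ norm. The inner product of \cite{iesl} sums over histories and actions. Thus, if $m_x$ is the number of histories in $x$,
\[
\langle v,v'\rangle=\sum_x m_x\,v(x)\cdot v'(x),
\]
where $x$ ranges over the information sets of all players. We take $\|\cdot\|$ to be the induced norm. The results of Section 4 hold for arbitrary positive weights $m_x$.

A \textit{normal-form} game is the case $T=1$ with a single initial history, so that $m_x=1$. It is \textit{polymatrix} if each player's reward is a sum of terms, each involving that player's action and at most one other action.

\subsection{Approximate Equilibrium \& Hypomonotonicity}

\begin{definition}
The deviation of $\pi$ is $\max_i\max_{\pi^i_\dagger}\{u^i(\pi^i_\dagger,\pi^{-i})-u^i(\pi)\}$. A policy with deviation at most $\delta$ is a $\delta$-Nash equilibrium. In a normal-form game, $\pi$ is $\delta$-well-supported if every action played with positive probability earns within $\delta$ of a best response.
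\end{definition}

NashConv, the sum of the players' best-response gains, is at most $n$ times the deviation.

\begin{definition}[following \cite{iesl}]
A game is $\mu$-hypomonotone about $\pi_\dagger$ on a set of policies if every $\pi$ in that set satisfies
\begin{align}
\langle\pi-\pi_\dagger,\,w(\pi)-w(\pi_\dagger)\rangle\le\mu\|\pi-\pi_\dagger\|^2.
\label{eq:hypo}
\end{align}
It is $\mu$-hypomonotone if (\ref{eq:hypo}) holds for all pairs of full-support policies.
\end{definition}

Adding a common number to the entries of $w(\pi)(x)$ does not change the left side of (\ref{eq:hypo}). The condition can therefore be checked with action values in place of advantages.

\section{Dynamic Construction}

\subsection{Choice Maps}

\begin{definition}
A choice map is a locally Lipschitz map $\sigma$ from $\mathbb R^A$ to the full-support distributions on $A$, such that adding a common number to all scores leaves $\sigma$ unchanged, and $\sigma_a(y)$ is nondecreasing in $y_a$.
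\end{definition}

Full support keeps the beliefs in $w$ well defined. Let $H(p)=\sum_ap_a\log p_a$. For $\alpha\ge0$ and $\epsilon>0$, define
\begin{align}
\psi(p)=\frac\alpha2|p|_2^2+\epsilon H(p),\qquad
\sigma_{\alpha,\epsilon}(y)=\mathop{\arg\max}_{p\in\Delta(A)}\{p\cdot y-\psi(p)\},\qquad
\lambda=\alpha+2\epsilon.
\label{eq:sigma}
\end{align}
This family runs from softmax, at $\alpha=0$, towards sparsemax, as $\epsilon\to0$.

\subsection{Main Dynamic}

Apply a choice map at every information set. With a rate $\eta>0$ and continuous time $\tau$, the score dynamic is
\begin{align}
\dot y_\tau=\eta\big(w(\pi_\tau)-y_\tau\big),\qquad \pi_\tau=\sigma(y_\tau).
\label{eq:dyn}
\end{align}
For $\sigma=\sigma_{\alpha,\epsilon}$ we call it \textit{mixed-penalty score-based learning} (MSL). IESL is the case $\alpha=0$, and both dynamics use the same feedback.

Let $R$ bound the absolute values of the entries of $w$. The vector field in (\ref{eq:dyn}) is locally Lipschitz, and every cube with side $[-R',R']$, $R'\ge R$, is positively invariant. Solutions are therefore unique, bounded and defined for all $\tau\ge0$. Brouwer's theorem, applied to $w\circ\sigma$ on such a cube, gives a rest point.

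\subsection{Stability \& Accuracy}

Two constants measure the accuracy of (\ref{eq:sigma}):
\begin{align}
c_k=\frac14\Big(1-\frac1k\Big),\qquad \omega_k>0\ \text{ defined by }\ \omega_ke^{\omega_k+1}=k-1.
\label{eq:const}
\end{align}
We have $\omega_2\approx0.278$, $\omega_k\le\log k$ and $\omega_k/\log k\to1$. Let $\phi(y)$ be the maximum in (\ref{eq:sigma}), and let $F(p,y)=\psi(p)+\phi(y)-p\cdot y$ be the Fenchel coupling \cite{ms}.

\begin{lemma}\label{lem:map}
The map $\sigma=\sigma_{\alpha,\epsilon}$ is a $(1/\lambda)$-Lipschitz choice map, and $\nabla\phi=\sigma$. For $p=\sigma(y)$ and $p'=\sigma(y')$:
\begin{enumerate}
\item[(i)] $(p-p')\cdot(y-y')\ge\lambda|p-p'|_2^2$, with strict inequality if $p\ne p'$;
\item[(ii)] $\frac\lambda2|p-p'|_2^2\le F(p',y)\le(p-p')\cdot(y-y')$;
\item[(iii)] $\max_ay_a-p\cdot y\le\alpha c_k+\epsilon\omega_k$.
\end{enumerate}
\end{lemma}

A unit of stability $\lambda$ thus costs $c_k$ when it comes from the quadratic term, and $\omega_k/2$ when it comes from entropy.

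The next lemma turns local accuracy into a bound on the deviation. It combines the performance difference identity \cite{kakade} with the players' recall of their own actions, and it takes the place of concavity.

\begin{lemma}\label{lem:pdl}
Every full-support policy $\pi$ has deviation at most $\Gamma\max_{x,a}w(\pi)(x,a)$.
\end{lemma}

Appendices \ref{app:map} and \ref{app:pdl} prove the two lemmas.

\section{Convergence Analysis}

\subsection{Deviation Bound for MSL Rest Point}

\begin{theorem}\label{thm:dev}
In every game, the policy at any rest point of MSL has deviation at most $(\alpha c_k+\epsilon\omega_k)\Gamma$.
\end{theorem}

\begin{proof}
At a rest point $y=w(\pi)$, so $\pi(x)\cdot y(x)=0$ for all $x$. \textbf{Lemma \ref{lem:map}}(iii) then bounds every entry of $w(\pi)$ from above by $\alpha c_k+\epsilon\omega_k$. Apply \textbf{Lemma \ref{lem:pdl}}.
\end{proof}

\subsection{Convergence of MSL Dynamic}

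\begin{theorem}\label{thm:conv}
Let $\Omega$ be a positively invariant set of MSL that contains a rest point $y_*$. Suppose that the game is $\mu$-hypomonotone about $\pi_*=\sigma(y_*)$ on $\sigma(\Omega)$. If $\mu\le\lambda=\alpha+2\epsilon$, then $y_\tau\to y_*$ and $\pi_\tau\to\pi_*$ from every $y_0\in\Omega$. Moreover,
\[
\|\pi_\tau-\pi_*\|\le\frac{\|y_0-y_*\|}{\lambda}\exp\Big(-\frac\eta2\Big(1-\frac\mu\lambda\Big)\tau\Big).
\]
\end{theorem}

See Appendix \ref{app:conv} for the proof. At $\alpha=0$, the two theorems contain Theorems 2 and 3 of \cite{iesl}, with twice the range of $\mu$, a smaller deviation bound and no concavity. For $\alpha>0$, the local hypothesis refers to the rest point of the new dynamic. Taking $\alpha=\mu$ gives our main guarantee.

\begin{corollary}\label{cor}
In a $\mu$-hypomonotone game, MSL with $\alpha=\mu$ and any $\epsilon>0$ converges exponentially fast, from every initial score, to a single policy. Its deviation is at most
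\[
\frac14\Big(1-\frac1k\Big)\mu\Gamma+\epsilon\omega_k\Gamma .
\]
\end{corollary}

To compare MSL with other algorithms, we need a discrete version that tolerates rounding. Put $M=\sum_xm_x$.

\begin{lemma}\label{lem:euler}
Let the game be $\mu$-hypomonotone with $\beta=1-\mu/\lambda>0$, and let $0<\eta\le1$. Set $y_0=0$, $\pi_j=\sigma_{\alpha,\epsilon}(y_j)$ and $y_{j+1}=(1-\eta)y_j+\eta\hat w_j$. Assume that the entries of $\hat w_j$ lie in $[-R,R]$ and are within $\eta kR^2/\lambda$ of those of $w(\pi_j)$. Then
\[
\|\pi_j-\pi_*\|^2\le\frac{kMR^2}{\lambda^2}\Big(e^{-\eta\beta j}+\frac{8\eta}\beta\Big).
\]
\end{lemma}

This is also proved in Appendix \ref{app:conv}.

\section{Optimality Results}

\subsection{Comparison with All Choice Maps}

A choice map that reacts too strongly in even one direction can be made to oscillate.

\begin{lemma}\label{lem:osc}
Let $\sigma$ be a choice map and let $\mu>0$. Suppose that, for some $\bar y\in\mathbb R^A$ and some unit vector $d$, the function $f(s)=d\cdot(\sigma(\bar y+sd)-\sigma(\bar y))$ is nondecreasing and has a derivative $f'(0)>1/\mu$. Then there are a $\mu$-hypomonotone four-player polymatrix game and an initial score for which the policy in (\ref{eq:dyn}) does not converge.
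\end{lemma}

Call a choice map \textit{$\mu$-convergent} if the policy in (\ref{eq:dyn}) converges from every initial score in every $\mu$-hypomonotone game.

\begin{theorem}\label{thm:maps}
Fix $k\ge2$, $\mu>0$, $T\ge1$ and $\gamma\in(0,1]$.
\begin{enumerate}
\item[(a)] For every $\mu$-convergent choice map, there is a $\mu$-hypomonotone game with these parameters in which every rest point has deviation at least $c_k\mu\Gamma$.
\item[(b)] The map $\sigma_{\alpha,\epsilon}$ is $\mu$-convergent if and only if $\mu\le\alpha+2\epsilon$.
\item[(c)] For every $\epsilon>0$, there is a $\mu$-hypomonotone game with these parameters in which the unique rest point of IESL has deviation $\epsilon\omega_k\Gamma$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices \ref{app:osc} and \ref{app:maps}. Part (a) matches \textbf{Corollary \ref{cor}}. By (b) and (c), the best guarantee for IESL is exactly $\omega_k\mu\Gamma/2$. Its logarithmic dependence on $k$ therefore cannot be removed by a better analysis or a better temperature.

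\subsection{Comparison with All Efficient Algorithms}

\textbf{Theorem \ref{thm:maps}} leaves room for methods with moving reference policies, additional memory or full knowledge of the rewards. The next theorem covers all such methods that run in polynomial time. Call $y$ a \textit{$\zeta$-rest point} if every entry of $y-w(\sigma(y))$ has absolute value at most $\zeta$. Call a task \textit{tractable} if it can be solved in time polynomial in the input length and in a given bound $R_0\ge1$ on the absolute rewards.

\begin{theorem}\label{thm:hard}
Fix $k\ge2$ and positive rationals $\mu,\delta,\epsilon$. For $\mu$-hypomonotone polymatrix games with $k$ actions and rational rewards, the following hold.
\begin{enumerate}
\item[(a)] Finding a $\delta$-Nash equilibrium is tractable if $\delta>c_k\mu$, and PPAD-hard if $\delta<\mu/8$. For $k=2$ the two thresholds coincide.
\item[(b)] Finding a $\delta$-well-supported equilibrium is tractable if $\delta>\mu$, and PPAD-hard if $\delta<\mu$.
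\item[(c)] If $\mu<2\epsilon$, finding a $\zeta$-rest point of IESL is tractable for every fixed $\zeta>0$. If $\mu>2\epsilon$, it is PPAD-hard for some fixed $\zeta>0$.
\end{enumerate}
All the algorithms run discretized MSL. In the hard instances, the rewards and the number of neighbors of each player are bounded by constants that depend only on the fixed parameters.
\end{theorem}

The three hardness statements come from one lemma. In it, $\xi_i$ should be read as the mean of an action in $\{-1,1\}$, and $\xi_ig_i$ as the utility of player $i$.

\begin{lemma}\label{lem:resp}
Fix rationals $0<\theta_-<\theta_+\le1$ and $C>0$. The following problem is PPAD-hard. The input is a rational affine map $g(\xi)=J\xi+g^0$ on $\mathbb R^n$, where $J$ has zero diagonal and $z\cdot Jz\le|z|_2^2$ for all $z$. The task is to find $\xi\in[-1,1]^n$ such that, with $g=g(\xi)$, every $i$ satisfies
\begin{align}
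&|g_i|-\xi_ig_i\le C,\tag{R1}\\
&|g_i|\ge\theta_-\ \Longrightarrow\ \xi_i\sgn g_i\ge\theta_+.\tag{R2}
\end{align}
Hardness holds with bounded entries in $J$ and $g^0$, and with a bounded number of nonzero entries in each row and column of $J$.
\end{lemma}

Condition (R2) forces a player to answer a stimulus $\theta_-$ with a slightly larger response $\theta_+$. We arrange groups of players in a chain, each group reacting against the sum of all earlier ones. The excess response then grows geometrically along the chain, while the bound $z\cdot Jz\le|z|_2^2$ holds at every length. A response may also be much larger than required, so further players, controlled through (R1), clip the signal between the groups. A long enough chain serves as a logic gate. Appendix \ref{app:resp} gives the construction, and Appendix \ref{app:hard} derives \textbf{Theorem \ref{thm:hard}}.

\section{Conclusion}

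\subsection{Overview}

For score dynamics with a fixed choice map, the price of convergence in $\mu$-hypomonotone imperfect information games is exactly $\frac14(1-\frac1k)\mu\Gamma$. Concavity plays no role in it, and the factor $\log k$ in the earlier bound comes from softmax. Already in two-action polymatrix games, any constant-factor improvement on this price is PPAD-hard.

\subsection{Limitation \& Future Work}

The computational lower bound uses one-step games with many players. It does not show that every efficient algorithm must pay the factor $\Gamma$, and it concerns the largest individual gain, not the average gain $\mathrm{NashConv}/n$. For $k\ge3$, the computational threshold for $\delta$-Nash equilibria is located only between $\mu/8$ and $c_k\mu$, which differ by a factor below two. As in \cite{iesl}, the dynamic is tabular and hypomonotonicity is an assumption. We do not estimate $\mu$ for particular games such as poker, and we report no experiments.

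\appendix

\section{Proofs for the Dynamic}

\subsection{Proof of Lemma \ref{lem:map}}\label{app:map}

Since $\epsilon>0$, the maximizer in (\ref{eq:sigma}) is unique and has full support. It is characterized by
\begin{align}
y_a=\alpha p_a+\epsilon\log p_a+\text{const}\qquad(a\in A).
\label{eq:foc}
\end{align}
Danskin's theorem gives $\nabla\phi=\sigma$. If the entries of $z$ sum to zero, then $|z|_\infty\le|z|_1/2$. Together with Cauchy--Schwarz, this gives, for every full-support $q\in\Delta(A)$,
\begin{align}
\sum_a\frac{z_a^2}{q_a}\ge|z|_1^2\ge2|z|_2^2.
\label{eq:hess}
\end{align}
Hence $\psi$ is $\lambda$-strongly convex on the simplex.

(i) Put $z=p-p'$. By (\ref{eq:foc}),
\[
z\cdot(y-y')=\alpha|z|_2^2+\epsilon\int_0^1\sum_a\frac{z_a^2}{p'_a+sz_a}\,ds .
\]
If $z\ne0$, the integrand is strictly convex in $s$. The integral then exceeds the value of the integrand at $s=1/2$, which is at least $2|z|_2^2$ by (\ref{eq:hess}). This proves (i). It follows that $\sigma$ is $(1/\lambda)$-Lipschitz and that $\sigma_a$ is nondecreasing in $y_a$. Invariance under common shifts is clear from (\ref{eq:sigma}).

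(ii) The function $q\mapsto q\cdot y-\psi(q)$ is $\lambda$-strongly concave and is maximized at $p$. This gives the lower bound. The upper bound follows from $F(p',y)+F(p,y')=(p-p')\cdot(y-y')$ and $F\ge0$.

(iii) By (\ref{eq:foc}), $y_a-p\cdot y=\alpha(p_a-|p|_2^2)+\epsilon(\log p_a-H(p))$. Let $\mathbf u$ be the uniform distribution and $e_a$ the coordinate vector of $a$. Then
\[
p_a-|p|_2^2=(p-\mathbf u)\cdot(e_a-p)\le\tfrac14|e_a-\mathbf u|_2^2=c_k .
\]
Next put $l_b=\log(p_a/p_b)$. Since $(l-\omega_k)e^{-l}\le e^{-\omega_k-1}$ for all real $l$,
\[
\log p_a-H(p)-\omega_k=p_a\Big(-\omega_k+\sum_{b\ne a}(l_b-\omega_k)e^{-l_b}\Big)\le p_a\big(-\omega_k+(k-1)e^{-\omega_k-1}\big)=0.
\]
This proves (iii). \qed

\subsection{Proof of Lemma \ref{lem:pdl}}\label{app:pdl}

Let $\mathbb E_\dagger$ denote expectation under $(\pi^i_\dagger,\pi^{-i})$, and set $V^i_\pi(h_T)=0$. Telescoping gives
\begin{align*}
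u^i(\pi^i_\dagger,\pi^{-i})-u^i(\pi)
&=\sum_{t<T}\gamma^t\,\mathbb E_\dagger\big[r^i_{t+1}+\gamma V^i_\pi(h_{t+1})-V^i_\pi(h_t)\big]\\
&=\sum_{t<T}\gamma^t\,\mathbb E_\dagger\big[Q^i_\pi(h_t,a^i_t)-V^i_\pi(h_t)\big].
\end{align*}
Player $i$'s own action probabilities contribute the same factor to all histories in one of its information sets $x$. So, whenever $x$ is reached with positive probability, the conditional law of $h_t$ given $x$ is still $\Pr(\cdot\mid x,\pi)$. Given $x$, the action $a^i_t$ is independent of $h_t$. The last expectation therefore equals $\mathbb E_\dagger[w(\pi)(x^i_t,a^i_t)]$, where $x^i_t$ is the information set of $i$ at step $t$. This is at most $\max_{x,a}w(\pi)(x,a)$. \qed

\subsection{Proofs of Theorem \ref{thm:conv} \& Lemma \ref{lem:euler}}\label{app:conv}

Write $\pi=\sigma(y)$ and $\beta=1-\mu/\lambda\ge0$. Define
\[
D(y)=\sum_xm_xF(\pi_*(x),y(x)),\qquad K(y)=\langle\pi-\pi_*,y-y_*\rangle .
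\]
With respect to $\langle\cdot,\cdot\rangle$, the gradient of $D$ is $\pi-\pi_*$, and it is $(1/\lambda)$-Lipschitz. Both $D$ and its gradient vanish at $y_*$. With \textbf{Lemma \ref{lem:map}}, this gives
\begin{align}
\frac\lambda2\|\pi-\pi_*\|^2\le D(y)\le\frac{\|y-y_*\|^2}{2\lambda},\qquad K(y)\ge\max\big\{D(y),\,\lambda\|\pi-\pi_*\|^2\big\}.
\label{eq:sand}
\end{align}
Since $y_*=w(\pi_*)$, hypomonotonicity yields
\begin{align}
\langle\pi-\pi_*,w(\pi)-y\rangle\le\mu\|\pi-\pi_*\|^2-K(y)\le-\beta K(y)\le-\beta D(y).
\label{eq:drift}
\end{align}

\paragraph{Continuous time.}
By (\ref{eq:drift}), $\dot D\le-\eta\beta D$. The stated estimate follows from (\ref{eq:sand}).

To include the case $\mu=\lambda$, put $G(y)=K(y)-\lambda\|\pi-\pi_*\|^2$. This function is continuous and nonnegative. By \textbf{Lemma \ref{lem:map}}(i), it vanishes only when $\pi=\pi_*$. The first inequality of (\ref{eq:drift}) gives $\dot D\le-\eta G$, so $G(y_\tau)$ is integrable. The trajectory and its velocity are bounded, so $G(y_\tau)$ is also uniformly continuous, and hence tends to zero. By compactness, $\pi_\tau\to\pi_*$. Then $w(\pi_\tau)\to y_*$, and (\ref{eq:dyn}) gives $y_\tau\to y_*$.

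\paragraph{Discrete time.}
The entries of $y_j$ and $y_*$ lie in $[-R,R]$. Smoothness of $D$ and (\ref{eq:drift}) give
\[
D(y_{j+1})\le(1-\eta\beta)D(y_j)+\eta\langle\pi_j-\pi_*,\hat w_j-w(\pi_j)\rangle+\frac{\eta^2}{2\lambda}\|\hat w_j-y_j\|^2 .
\]
Each of the last two terms is at most $2\eta^2kMR^2/\lambda$. Hence
\[
D(y_j)\le e^{-\eta\beta j}D(0)+\frac{4\eta kMR^2}{\lambda\beta}.
\]
Conclude with (\ref{eq:sand}) and $\|y_*\|^2\le kMR^2$. \qed

\section{Proofs of Optimality}

\subsection{Proof of Lemma \ref{lem:osc}}\label{app:osc}

Put $\xi_i=d\cdot(\pi^i-\sigma(\bar y))$. Give player $i$ the vector of action values $\bar y+(J\xi)_i\,d$, where
\[
J=\begin{pmatrix}0&\mu&-\nu&0\\ \mu&0&0&-\nu\\ \nu&0&0&\mu\\ 0&\nu&\mu&0\end{pmatrix}
\]
and $\nu$ is chosen below. The diagonal is zero, so this defines a polymatrix game. The symmetric part of $J$ has eigenvalues $\pm\mu$. Writing $\Delta$ for the difference between the values of a quantity at two policies, we get
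\[
\langle\Delta\pi,\Delta w\rangle=\Delta\xi\cdot J\Delta\xi\le\mu|\Delta\xi|_2^2\le\mu\|\Delta\pi\|^2 .
\]
So the game is $\mu$-hypomonotone for every $\nu$.

Up to common shifts of each player's scores, the plane $y^1=y^2=\bar y+s_1d$, $y^3=y^4=\bar y+s_2d$ is invariant. With $f_j=f(s_j)$, the dynamic on it is
\begin{align}
\dot s_1=\eta(-s_1+\mu f_1-\nu f_2),\qquad \dot s_2=\eta(-s_2+\mu f_2+\nu f_1).
\label{eq:plane}
\end{align}
The hypotheses imply that $f(s)$ has the sign of $s$, and that $c\min(|s|,1)\le|f(s)|\le2$ for some $c>0$. Choose $\nu>\max(1,2\mu/c)$.

We claim that the origin is the only rest point of (\ref{eq:plane}). At a rest point, $s_1=0$ if and only if $s_2=0$, so suppose that both are nonzero. If $f_1f_2>0$, then $s_1f_1>0$ gives $|f_2|\le\mu|f_1|/\nu$. The second equation gives $|s_2|\ge\nu|f_1|\ge|f_1|$, whence $|f_2|\ge c\min(|f_1|,1)\ge c|f_1|/2$. This contradicts the choice of $\nu$. If $f_1f_2<0$, the same argument applies with the indices exchanged.

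Now let $W=\sum_j\int_0^{s_j}f$, which is positive away from the origin. Near the origin, $\dot W=\eta\sum_jf_j(\mu f_j-s_j)\ge0$, because $\mu f'(0)>1$. A nonzero solution never reaches the origin, by uniqueness, and so it cannot tend to the origin either. If its policy converged, then $f_1$ and $f_2$ would converge, and $(s_1,s_2)$ would tend to a rest point of (\ref{eq:plane}). This is impossible. \qed

\subsection{Proof of Theorem \ref{thm:maps}}\label{app:maps}

\paragraph{A test game.}
Fix an action $a$ and $r>0$. A single player receives $r$ at each step at which it plays $a$, and zero otherwise. At each step a hidden state, irrelevant to the rewards, is drawn uniformly from $m$ values. The observations are constant. Information sets are thus sequences of own actions, and $m_x=m^{t+1}$ at step $t$.

The action values at $x$ are polynomials in the policies at strictly later steps, and they do not depend on $m$. If $x'$ is at a later step than $x$, then $m_x\le m^{-1/2}\sqrt{m_xm_{x'}}$. So there are constants $C_1,C_2$, independent of $m$, such that
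\[
\langle\Delta\pi,\Delta w\rangle\le C_1\sum_x\ \sum_{x'\text{ later}}m_x|\Delta\pi(x)|_2\,|\Delta\pi(x')|_2\le C_2m^{-1/2}\|\Delta\pi\|^2 .
\]
The game is therefore $\mu$-hypomonotone for large $m$.

At a rest point, the policy is $\sigma(re_a)$ at every information set. This follows by backward induction: if it holds at all later steps, then all actions have the same continuation value. The rest point is thus unique, and its deviation is
\begin{align}
\Gamma\,r\,\big(1-\sigma_a(re_a)\big).
\label{eq:test}
\end{align}

\paragraph{Part (a).}
Choose $a$ with $\sigma_a(0)\le1/k$. Put $q=1-1/k$, and let $d=(e_a-\mathbf u)/\sqrt q$, a unit vector. The function
\[
\varphi(s)=d\cdot\sigma(sd)=\frac{\sigma_a(se_a/\sqrt q)-1/k}{\sqrt q}
\]
is nondecreasing and locally Lipschitz, and $\varphi(0)\le0$. Since $\sigma$ is $\mu$-convergent, \textbf{Lemma \ref{lem:osc}} with $\bar y=sd$ shows that $\varphi'(s)\le1/\mu$ wherever the derivative exists. Integrating gives $\varphi(\mu\sqrt q/2)\le\sqrt q/2$, that is,
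\[
\sigma_a(\mu e_a/2)\le\frac1k+\frac q2=1-\frac q2 .
\]
For $r=\mu/2$, the deviation (\ref{eq:test}) is at least $\Gamma\mu q/4=c_k\mu\Gamma$.

\paragraph{Part (b).}
Sufficiency is \textbf{Theorem \ref{thm:conv}}, with $\Omega$ the whole score space. Now suppose $\mu>\alpha+2\epsilon$. Choose a full-support $p$ with $p_1=p_2$ so close to $1/2$ that $\alpha+\epsilon/p_1<\mu$. Take $\bar y=\nabla\psi(p)$ and $d=(e_1-e_2)/\sqrt2$. The vector $d$ is tangent to the simplex, and it is an eigenvector of $\nabla^2\psi(p)$ with eigenvalue $\alpha+\epsilon/p_1$. The implicit function theorem applied to (\ref{eq:foc}) gives $f'(0)=1/(\alpha+\epsilon/p_1)>1/\mu$. The function $f$ is nondecreasing by \textbf{Lemma \ref{lem:map}}(i), so \textbf{Lemma \ref{lem:osc}} applies.

\paragraph{Part (c).}
Take $r=\epsilon(1+\omega_k)$. By (\ref{eq:const}), softmax gives $\sigma_a(re_a)=1/(1+\omega_k)$. Then (\ref{eq:test}) equals $\epsilon\omega_k\Gamma$. \qed

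\subsection{Proof of Lemma \ref{lem:resp}}\label{app:resp}

We reduce from Pure-Circuit. An instance is a set of nodes and gates. The nodes of each gate are distinct, and each node is the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to each node, subject to the following rules.
\begin{itemize}
\item NOT: if the input is $0$ or $1$, the output is its negation.
\item NOR: if both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
\item PURIFY: at least one of the two outputs is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}
The interaction graph has an edge from each input of a gate to each of its outputs. By \cite[Corollary 2.3]{pure}, finding a solution is PPAD-hard even when all in-degrees and out-degrees in this graph are at most two.

We refer to the coordinates of $\xi$ as players.

\paragraph{Step 1: chains.}
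A chain is a sequence of disjoint groups of players $G_1,\dots,G_q$. Group $j$ has $r_j^2$ players, for a positive integer $r_j$, and two parameters $b_j\in\mathbb Q$ and $d_j\in\{-1,0,1\}$. Given an input $I$, define
\begin{align}
X_j=d_j+\frac1{r_j}\sum_{i\in G_j}\xi_i,\qquad S_1=I,\qquad S_{j+1}=S_j-2X_j,\qquad g_i=\frac{S_j-b_j}{r_j}\quad(i\in G_j).
\label{eq:chain}
\end{align}
We call $S_j$ the signal entering group $j$. The output of the chain is
\[
O=\sum_jX_j=\frac{I-S_{q+1}}2 .
\]
For any two choices of $(I,\xi)$, the differences satisfy
\begin{align}
\sum_i\Delta\xi_i\,\Delta g_i&=\sum_j\Delta X_j\Big(\Delta I-2\sum_{l<j}\Delta X_l\Big)
=\Delta I\,\Delta O-(\Delta O)^2+\sum_j(\Delta X_j)^2\notag\\
&\le\Delta I\,\Delta O-(\Delta O)^2+\sum_i(\Delta\xi_i)^2,
\label{eq:passive}
\end{align}
by Cauchy--Schwarz within each group. This bound does not depend on the length of the chain. (The recursion for $S_j$ is modeled on the wave variables of passive circuits; see \cite{fettweis}.)

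In Steps 2 and 3 we assume that $\xi\in[-1,1]^n$ and that all players satisfy (R1) and (R2).

\paragraph{Step 2: limiters.}
Let $B>0$, let $N$ be a positive integer, and put $E=\sqrt{(4C+16)N}$. A \textit{limiter} at level $B$ consists of $N$ singleton groups with $(b,d)=(B,1)$, followed by $N$ singleton groups with $(b,d)=(-B,-1)$.

\medskip\noindent\textbf{Claim 1.} \textit{Suppose that $E\le N$ and that the entering signal $S$ has $|S|\le N$. Then the leaving signal is within $2E$ of $\max(-B,\min(S,B))$.}
\medskip

Consider the first half, assuming only that $e_0:=S-B\le2N$. A player $i$ in this half faces $g_i=e$, where $e$ is the current signal minus $B$. It lowers $e$ by $s=2(1+\xi_i)\in[0,4]$.

If $e\ge1$, then (R2) gives $s\ge2$. Since $e$ never increases, its value after the $N$ players is at most $\min(e_0,1)$.

Write $e^-=\max(-e,0)$. If $e<0$, then (R1) reads $|e|(1+\xi_i)\le C$. So $e^-s\le2C$ in all cases, and one step increases $(e^-)^2$ by at most $2e^-s+s^2\le4C+16$. The final value of $e$ is therefore at least $\min(e_0,0)-E$.

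As $E\ge1$, the signal $S'$ after the first half is within $E$ of $\min(S,B)$. In particular $S'\ge-N-E\ge-2N$, so $-S'-B\le2N$. The same argument with all signs reversed shows that the leaving signal is within $E$ of $\max(S',-B)$. This proves Claim 1.

\paragraph{Step 3: amplification.}
An \textit{amplifier} of width $r$ is a single group of $r^2$ players with $b=d=0$. It has $|X|\le r$. If the entering signal satisfies $|S|\ge\theta_-r$, then (R2) gives $X\sgn S\ge\theta_+r$.

Put $\theta=(\theta_-+\theta_+)/2$ and $\rho=\theta_+/\theta>1$. Choose an odd $L$ so large that
\begin{align}
\kappa\rho^L\ge8,\qquad\text{where }\ \kappa=\frac{\theta}{250(L+1)}.
\label{eq:L}
\end{align}
For a positive integer $n_0$ and $0\le\ell\le L$, set
\[
n_\ell=\rho^\ell n_0,\qquad B_\ell=\theta n_\ell,\qquad N=3n_L,\qquad U=B_L/2 .
\]
Choose $n_0$ so that all $n_\ell$ are integers and
\begin{align}
2E\le\min\{(\theta_+-\theta)n_0,\ U/4\}.
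\label{eq:E}
\end{align}
This is possible because $\rho$ is rational and $E=O(\sqrt{n_0})$, while the right side is linear in $n_0$. It implies $E\le N$. All these constants depend only on $\theta_-$, $\theta_+$ and $C$.

The \textit{standard chain} is built as follows. For $\ell=0,\dots,L-1$ in turn, place a limiter at level $B_\ell$ and then an amplifier of width $n_\ell$. End with a limiter at level $B_L$. Summing the bounds on $|X_j|$ shows that, for any input,
\begin{align}
|O|\le4(L+1)N+Ln_L\le26(L+1)U/\theta .
\label{eq:crude}
\end{align}

\noindent\textbf{Claim 2.} \textit{Suppose that $|I|\le U/4$. Then $|O|\le5U/4$. If also $I\ge B_0$, then $O\ge3U/4$. If instead $I\le-B_0$, then $O\le-3U/4$.}
\medskip

Suppose that the signal entering limiter $\ell<L$ has absolute value at most $N$. By Claim 1 and (\ref{eq:E}), it leaves with absolute value at most $B_\ell+2E\le\theta_+n_\ell\le n_\ell$. After the amplifier, its absolute value is at most $3n_\ell\le N$. Since $|I|\le N$, Claim 1 applies to every limiter, by induction. The final signal thus has absolute value at most $2U+U/4$, which gives $|O|\le5U/4$.

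Now suppose that the signal entering limiter $\ell<L$ is at least $B_\ell$. It leaves within $2E$ of $B_\ell$, and hence in $[\theta_-n_\ell,\theta_+n_\ell]$. After the amplifier it is at most
\[
\theta_+n_\ell-2\theta_+n_\ell=-B_{\ell+1}.
\]
Symmetrically, a signal at most $-B_\ell$ becomes at least $B_{\ell+1}$. Since $L$ is odd, an input $I\ge B_0$ sends a signal at most $-B_L$ into the last limiter. The final signal is then at most $-2U+U/4$, so $O\ge3U/4$. The case $I\le-B_0$ is symmetric, and Claim 2 follows.

\paragraph{Step 4: wiring.}
Give each node $v$ of the circuit its own standard chain, with output $O_v$. Define the inputs by
\begin{align*}
\text{NOT with input $u$ and output $v$:}&\quad I_v=-\kappa O_u,\\
\text{NOR with inputs $u,u'$ and output $v$:}&\quad I_v=-\kappa(O_u+O_{u'}+U),\\
\text{PURIFY with input $u$ and outputs $v,v'$:}&\quad I_v=\kappa(O_u-U/2),\quad I_{v'}=\kappa(O_u+U/2).
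\end{align*}
Each $O_u=\sum_jX_j$ is an affine function of the players in chain $u$ alone. So (\ref{eq:chain}) defines an explicit affine map $g(\xi)=J\xi+g^0$, even though the circuit has cycles.

For a player $i$ in chain $v$, the value $g_i$ depends only on earlier groups of that chain and on the chains of the in-neighbors of $v$. Thus $J_{ii}=0$. The entries of $J$ and $g^0$ come from a fixed finite set of rationals, and each row and column of $J$ has boundedly many nonzero entries. The construction takes polynomial time.

The vectors of inputs and outputs satisfy $\Delta I=Z\Delta O$, where all absolute row and column sums of the matrix $Z$ are at most $2\kappa\le1$. Its spectral norm is therefore at most one. Summing (\ref{eq:passive}) over the chains gives, for every $\Delta\xi\in\mathbb R^n$,
\[
\Delta\xi\cdot J\Delta\xi\le\Delta O\cdot Z\Delta O-|\Delta O|_2^2+|\Delta\xi|_2^2\le|\Delta\xi|_2^2 .
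\]
So $g$ is a valid input.

\paragraph{Step 5: decoding.}
Let $\xi$ be a solution. By (\ref{eq:crude}), every node has
\[
|I_v|\le53\kappa(L+1)U/\theta\le U/4,
\]
so Claim 2 applies to all chains. Assign to $v$ the value $1$ if $I_v\ge B_0$, the value $0$ if $I_v\le-B_0$, and $\bot$ otherwise. By (\ref{eq:L}), $\kappa U/4\ge B_0$. We check each gate.

\begin{itemize}
\item NOT. Input $1$ gives $I_v\le-3\kappa U/4$, so the output is $0$. Input $0$ gives $I_v\ge3\kappa U/4$, so the output is $1$.
\item NOR. If both inputs are $0$, then $O_u+O_{u'}+U\le-U/2$, so the output is $1$. If some input is $1$, this sum is at least $3U/4-5U/4+U=U/2$, so the output is $0$.
\item PURIFY. Input $1$ gives $I_v,I_{v'}\ge\kappa U/4$, and input $0$ gives $I_v,I_{v'}\le-\kappa U/4$. For an arbitrary input, either $O_u\ge0$ and $v'$ receives $1$, or $O_u<0$ and $v$ receives $0$.
\end{itemize}
The assignment solves the Pure-Circuit instance. \qed

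\subsection{Proof of Theorem \ref{thm:hard}}\label{app:hard}

\paragraph{Hardness.}
Multiplying the rewards by a positive constant multiplies $\mu,\delta,\epsilon,\zeta$ by the same constant. We may therefore assume $\mu=2$.

Take an instance of \textbf{Lemma \ref{lem:resp}} and a constant $P\ge2$. Label one action $\chi=1$, one action $\chi=-1$, and the other $k-2$ actions $\chi=0$. Give player $i$ the polymatrix reward
\[
\chi(a^i)\Big(g^0_i+\sum_{j\ne i}J_{ij}\chi(a^j)\Big)-P\,\mathbf 1[\chi(a^i)=0].
\]
Let $\xi_i$ be the mean of $\chi(a^i)$ under $\pi^i$, and let $g=g(\xi)$. The action values of player $i$ are $g_i$, $-g_i$ and $-P$. Hence
\[
\langle\Delta\pi,\Delta w\rangle=\Delta\xi\cdot J\Delta\xi\le|\Delta\xi|_2^2\le2\|\Delta\pi\|^2,
\]
and the game is $2$-hypomonotone. The best-response gain of player $i$ is at least $|g_i|-\xi_ig_i$. It remains to choose $\theta_\pm$ and $C$ so that each kind of solution implies (R1) and (R2).

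(a) Here $\delta<1/4$. In a $\delta$-Nash equilibrium, $|g_i|(1-\xi_i\sgn g_i)\le\delta$. Take $C=1$, $\theta_-=1/2$ and $\theta_+=1-2\delta>1/2$.

(b) Here $\delta<2$. Take $C=2$, $\theta_+=1$ and a rational $\theta_-\in(\delta/2,1)$. A $\delta$-well-supported equilibrium is a $\delta$-Nash equilibrium, which gives (R1). If $|g_i|\ge\theta_-$, every action other than the one labeled $\sgn g_i$ loses more than $\delta$. Such actions are not played, which gives (R2).

(c) Here $\epsilon<1$, so some small $\theta_0>0$ satisfies $\tanh(\theta_0/\epsilon)>\theta_0$. Choose rationals $\theta_-,\theta_+,\theta_1$ with
\[
\theta_0<\theta_-<\theta_+<\theta_1<\tanh(\theta_0/\epsilon),
\]
and take $C=k+2$. Let $y$ be a $\zeta$-rest point with $\zeta\le1$, and let $\pi=\sigma(y)$. By \textbf{Lemma \ref{lem:map}}(iii), every best-response gain is at most $\epsilon\omega_k+2\zeta\le C-1$.

Up to a common shift, the scores of player $i$ are within $\zeta$ of its action values. If $|g_i|\ge\theta_0$, then bounding the probability of the best action from below gives
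\[
\xi_i\sgn g_i\ge\frac{2}{1+e^{(2\zeta-2\theta_0)/\epsilon}+(k-2)e^{(2\zeta-P)/\epsilon}}-1 .
\]
The right side tends to $\tanh(\theta_0/\epsilon)$ as $\zeta\to0$ and $P\to\infty$. Fix $\zeta$ and $P$ so that it is at least $\theta_1$. Then (R1) and (R2) hold with constant slack in $C$, $\theta_-$ and $\theta_+$. Since $g^0$ and the absolute row sums of $J$ are bounded, a rational approximation of $\xi$ in $[-1,1]^n$, to a sufficiently small constant accuracy, satisfies both conditions.

\paragraph{Algorithms.}
In a normal-form game $M=n$, and we may take $R=2R_0$. In a polymatrix game, $w$ can be evaluated in polynomial time. Evaluating $\sigma_{\alpha,\epsilon}$ to inverse-polynomial accuracy is a strongly concave maximization in the fixed dimension $k$, and also takes polynomial time. So, whenever $1/\beta$ is polynomially bounded, \textbf{Lemma \ref{lem:euler}} produces in polynomial time a rational policy $\tilde\pi$ within any prescribed inverse-polynomial distance of $\pi_*$. We also use that utilities and action values change by at most $R_0\sum_i|\Delta\pi^i|_1$ between two policies.

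(a) Run MSL with $\alpha=\mu$ and a constant entropy weight $\epsilon'>0$ such that $c_k\mu+\epsilon'\omega_k<\delta$. By \textbf{Theorem \ref{thm:dev}}, a sufficiently accurate $\tilde\pi$ is a $\delta$-Nash equilibrium.

(b) Put
\[
\upsilon=\min\Big\{\frac1{4k},\ \frac{\delta-\mu}{20nkR_0}\Big\}.
\]
Run MSL with $\alpha=\mu$ and entropy weight $\epsilon'=\upsilon(\delta-\mu)/2$, so that $1/\beta$ is polynomially bounded. Compute $\tilde\pi$ within $\upsilon$ of $\pi_*$ in every entry. For each player, move all probabilities that are at most $2\upsilon$ to a most likely action.

Every remaining action has probability greater than $\upsilon$ under $\pi_*$. By (\ref{eq:foc}), its loss against a best response at $\pi_*$ is at most
\[
\mu+\epsilon'\log(1/\upsilon)\le\mu+\frac{\delta-\mu}2 .
\]
The rounded policy is within total $\ell_1$ distance $5nk\upsilon$ of $\pi_*$. The loss therefore changes by at most $10nk\upsilon R_0\le(\delta-\mu)/2$, and the rounded policy is $\delta$-well-supported.

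(c) Take $\alpha=0$ and output $y=w(\tilde\pi)$. The maps $w$ and $\sigma$ have polynomially bounded Lipschitz constants, and $y_*=w(\pi_*)$ is a rest point. A sufficiently accurate $\tilde\pi$ therefore makes $y$ a $\zeta$-rest point. \qed

\end{document}
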